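# Extreme Points of the $(0,\delta)$-LDP Polytope with Four Inputs and the Tight-Point Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex utility is maximized over locally differentially private (LDP) mechanisms at an extreme point of the privacy polytope. For $(0,\delta)$-LDP, explicit lists of these points have been given for at most three outputs (Elangovan and Jog, 2024) and for at most three inputs (Rawat et al., 2026). We determine all extreme points with $k\le4$ inputs, for every output size $m$ and every $\delta\in(0,1)$. Those with four distinct rows form 40 explicit families, eight of which occur when $\delta\le1/3$. We also settle the tight-point conjecture of Elangovan and Jog: it holds if and only if $k\le3$, or $k=4$ and $\delta\le1/2$. For every $\delta$, the number of inequivalent counterexamples grows as $2^{\Theta(k^3)}$.

## I. Introduction

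Under local differential privacy [1], [2], each user passes their data through a noisy channel before releasing it. Choosing this channel is an optimization over a polytope of stochastic matrices. The objectives that arise in testing and estimation are often convex [3], so the candidates for an optimal channel are the extreme points of that polytope.

For $(\epsilon,0)$-LDP, Kairouz *et al.* [4] reduced a broad class of such problems to a linear program over weighted subsets of the inputs. Nam *et al.* [5] give a recent geometric account of this reduction. Holohan *et al.* [6] studied the extreme points themselves.

When $\delta>0$ the privacy constraints couple different outputs, and less is known even for $\epsilon=0$. Elangovan and Jog [7] treated $m\le3$ outputs and constructed the star configurations. They conjectured that every extreme configuration has a point at the maximal distance $\delta$ from all the others. The work closest to ours is by Rawat, Vajha, Kurri and Sarwate [8]. They proved the conjecture for $k\le3$ inputs and listed the extreme points in that case. Their three-row list has entries $1-2\delta$, and so pertains to $\delta\le1/2$.

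### A. Our Contributions

All results hold for every $\delta\in(0,1)$. (a) For arbitrary $k$ and $m$, we describe the extreme matrices by weighted connected subsets of a graph (Theorem 2). (b) We list all extreme matrices with $k\le4$ (Theorems 3 and 4). This extends the main theorem of [8] to four inputs and to the whole range of $\delta$. (c) We find exactly the pairs $(k,\delta)$ for which the tight-point conjecture is true (Theorem 5). It fails with five inputs for arbitrarily small $\delta$. (d) We show that there are $2^{\Theta(k^3)}$ counterexamples with $k$ points (Theorem 6). No proof relies on computer enumeration.

### B. Notation

Let $V=[k]=\{1,\dots,k\}$. Small sets are written as strings, so $134=\{1,3,4\}$ and $A1=A\cup\{1\}$. We write $\mathbf 1_S$ for an indicator vector, $e_y$ for a point mass, and $\chi(\cdot)\in\{0,1\}$ for the truth value of a statement. Throughout,
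$$\lambda=1-\delta,\qquad \sigma=2\delta-1,\qquad \theta=(3\delta-1)/2 .$$

## II. Background

A mechanism is a $k\times m$ row-stochastic matrix $T$ with rows $T_i$. The *overlap* of two rows is
$$o_{ij}=\sum_y\min(T_{iy},T_{jy})=1-d_{\rm TV}(T_i,T_j).$$
The $(0,\delta)$-LDP polytope $\mathcal P_\delta$ consists of the mechanisms with $o_{ij}\ge\lambda$ for all $i,j$.

**Definition 1 (Tight graph).** A pair $ij$ is *tight* if $o_{ij}=\lambda$ and *slack* if $o_{ij}>\lambda$. The tight pairs are the edges of the *tight graph* of $T$.

A matrix $T\in\mathcal P_\delta$ is extreme when no nonzero *perturbation* $\Delta$ has $T\pm t\Delta\in\mathcal P_\delta$ for small $t>0$. We use the following form of [7, Theorem 4], which is restated in [8, Theorem 1].

**Theorem 1 (Perturbation equations [7]).** *Let $T\in\mathcal P_\delta$. Then $T\pm t\Delta\in\mathcal P_\delta$ for small $t>0$ if and only if:*

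- *(P1) every row of $\Delta$ sums to zero;*
- *(P2) $\Delta_{iy}=0$ whenever $T_{iy}=0$;*
- *(P3) $\Delta_{iy}=\Delta_{jy}$ whenever $ij$ is tight and $T_{iy}=T_{jy}$;*
- *(P4) $\sum_y\Delta_{\iota(y),y}=0$ for each tight pair $ij$, where $\iota(y)\in\{i,j\}$ attains $\min(T_{iy},T_{jy})$.*

To see (P3) and (P4), note that the two increments of $o_{ij}$ add up to $-t\sum|\Delta_{iy}-\Delta_{jy}|$, summed over the $y$ with $T_{iy}=T_{jy}$. For a tight pair, both increments must be nonnegative.

**Definition 2 (Configuration).** The *configuration* of $T$ is its set of distinct rows, called *points*.

A matrix is extreme exactly when its configuration is. Indeed, a perturbation of the configuration can be copied to repeated rows. Conversely, a nonzero perturbation of the matrix stays nonzero on a suitable choice of representatives.

**Lemma 1 ([8, Lemma 2]).** *If an extreme configuration contains a point mass, then all its pairs are tight.*

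## III. Extreme Matrices for $k\le4$

**Definition 3 (Tight point).** A point is *tight* if it forms a tight pair with every other point.

**Conjecture 1 ([7], see also [8, Conjecture 1]).** *Every extreme configuration has a tight point.*

The proof in [8] starts from this property. It can fail for four points, so we work with an arbitrary tight graph.

**Definition 4 (Stack).** Let $G$ be a graph on $V$. A nonempty set is *connected* if it induces a connected subgraph. Two connected sets are *compatible* if they are nested, or if they are disjoint with no edge between them. A *stack* is a family of pairwise compatible connected sets. The *floor* of a member $S$ is $S$ minus all members properly contained in $S$.

Floors are nonempty, because a connected set cannot be covered by mutually non-adjacent proper subsets. For the complete graph, a stack is just a chain. Stacks are essentially the tubings of Carr and Devadoss [9], and the next lemma is a graph version of the standard decomposition into level sets.

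**Lemma 2 (Column decomposition).** *Every $c\in\mathbb R^k_{\ge0}$ has a unique expression $c=\sum_S\omega_S\mathbf 1_S$ over a stack with positive weights. For each edge $ij$, $\min(c_i,c_j)=\sum_{S\ni i,j}\omega_S$.*

*Proof:* The maximal members must be the components of the support of $c$. Since floors are nonempty, the weight of each must be the minimum of $c$ on it. Subtracting these terms shrinks the support, and induction gives existence and uniqueness.

For an edge $ij$, a set containing only $i$ of the two is incompatible with a set containing only $j$. Hence, if $c_i\le c_j$, every member containing $i$ contains $j$. This gives the formula. $\square$

Decompose each column of $T\in\mathcal P_\delta$ with respect to the tight graph $G$. We call the members of these stacks *blocks*, and write $w_S$ for the total weight of $S$ over all columns. By Lemma 2, $w$ lies in the polytope $Q(G)$ of nonnegative weights on connected sets that satisfy
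$$\sum_{S\ni i}w_S=1\quad(i\in V),\qquad \sum_{S\ni i,j}w_S=\lambda\quad(ij\in E(G)).\tag{1}$$
Let $v(S)\in\{0,1\}^{V\cup E(G)}$ record the vertices and edges contained in $S$. Then $w$ is a vertex of $Q(G)$ exactly when the vectors $v(S)$ with $w_S>0$ are linearly independent.

For a non-edge $ij$,
$$o_{ij}=\sum_{S\ni i,j}w_S+\sum_y\min(\alpha_y,\beta_y).\tag{2}$$
Here $\alpha_y$ is the weight of the blocks in column $y$ that contain $i$ but not $j$, and $\beta_y$ is defined symmetrically.

**Definition 5 (Assemblies, pieces and ties).** An *assembly* of $w\in Q(G)$ is a matrix obtained by partitioning the support of $w$ into at most $m$ stacks, forming the column $\sum w_S\mathbf 1_S$ for each stack, and padding with zero columns. We write $S\sim S'$ if two blocks share a column.

If a block $S$ has floor $F$, its *pieces* are the sets $(S\setminus F)\cup C$, where $C$ runs over the components of $F$. The block is a *tie* if $F$ is disconnected. A block that is not a tie is its own only piece.

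**Theorem 2.** *A matrix $T\in\mathcal P_\delta$ with tight graph $G$ is extreme if and only if the vectors $v(U)$ are linearly independent, where $U$ runs with multiplicity over the pieces of all columns.*

*Every extreme $T$ is an assembly of a vertex of $Q(G)$. If $T$ has no tie, this condition is also sufficient.*

*Proof:* Fix a column $c$. Its floors partition its support, and adjacent vertices of the support have equal entries exactly when they lie in the same floor. So (P2) and (P3) say that this column of $\Delta$ vanishes off the support and is constant on each component of each floor. The indicators of the pieces form a basis of these vectors, by triangularity with respect to inclusion of blocks.

Let $U$ be a block or a piece of this column, and let $ij$ be an edge with $c_i\le c_j$. We claim that $i\in U$ implies $j\in U$. For blocks this was shown in Lemma 2. For a piece $(S\setminus F)\cup C$, it follows at once when $i\in S\setminus F$. If $i\in C$, then $j\in S$, so $j$ lies in $S\setminus F$ or in the same component $C$ of $F$.

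Thus $\mathbf 1_U(\iota(y))=\chi(i,j\in U)$. If column $y$ of $\Delta$ is $\sum_U\eta_{y,U}\mathbf 1_U$, then (P1) and (P4) together read $\sum_{y,U}\eta_{y,U}v(U)=0$. This proves the first statement.

The indicators of the blocks of a column are also independent and satisfy (P2) and (P3). The same computation turns any relation among the vectors of the blocks into a nonzero perturbation. So an extreme matrix has no block in two columns, and its weight vector is a vertex. Without ties, pieces and blocks coincide. $\square$

**Lemma 3.** *An extreme configuration with two, three or four points has a connected tight graph.*

*Proof:* An isolated vertex lies in only one block, so its row is a point mass. This contradicts Lemma 1.

The only remaining disconnected graph has edges $12$ and $34$. Then (1) gives
$$T_1=\lambda e_a+\delta e_b,\qquad T_2=\lambda e_a+\delta e_c,\qquad T_3=\lambda e_{a'}+\delta e_{b'}.$$
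The rows are distinct and none is a point mass, so $a,b,c$ are distinct and $a'\ne b'$. Now $o_{13}>\lambda$ requires $b'=b$ or $(a',b')=(b,a)$. Likewise $o_{23}>\lambda$ requires $b'=c$ or $(a',b')=(c,a)$. These requirements are inconsistent. $\square$

Write $a\langle S,S',\dots\rangle$ for the vector giving weight $a$ to each listed set. Sets of weight zero are discarded.

**Theorem 3.** *Up to row and column permutations, the extreme configurations with at most three points are the single point mass and the following assemblies.*

1. *For one edge, all assemblies of $\lambda\langle12\rangle+\delta\langle1,2\rangle$.*
2. *For the triangle, all assemblies of $(\lambda-a)\langle123\rangle+a\langle12,13,23\rangle+(\delta-a)\langle1,2,3\rangle$ with $a\in\{0,\min(\delta,\lambda)\}$.*
3. *For the path with edges $13,23$, and only when $\delta>1/2$, the assemblies of $\lambda\langle13,23\rangle+\delta\langle1,2\rangle+\sigma\langle3\rangle$ with $1\sim2$.*

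*Proof:* For an edge, $Q(G)$ is a single point. For the triangle, it is the displayed segment $0\le a\le\min(\delta,\lambda)$. Complete graphs admit no ties, so Theorem 2 gives items 1 and 2.

For the path, $Q(G)$ is the segment
$$(\lambda-a)\langle123\rangle+a\langle13,23\rangle+\delta\langle1,2\rangle+(\delta-a)\langle3\rangle$$
with the same range of $a$. By (2), $o_{12}=\lambda-a+\delta\chi(1\sim2)$. At an endpoint, this lies in $(\lambda,1)$ exactly when $1\sim2$ and $a=\lambda<\delta$. All blocks then have at most two elements, so there is no tie. $\square$

For $\delta\le1/2$, item 2 gives the four matrices of [8, Theorem 3]. We now state the main result. Let $L_j$ be the vector giving weight one to every $j$-element subset of $V=1234$.

**Theorem 4.** *Let $0<\delta<1$ and let $m$ be arbitrary. Up to row and column permutations, the extreme configurations with four points are exactly the assemblies of the weight vectors in Tables I and II for which $\delta$ is in the stated range and the stated conditions hold.*

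**Table I.** Complete tight graph. Every partition into chains is allowed.

| | Weights | Range of $\delta$ |
|---|---|---|
| A1 | $\lambda\langle V\rangle+\delta L_1$ | $(0,1)$ |
| A2 | $(1-3\delta)\langle V\rangle+\delta L_3$ | $(0,\frac13]$ |
| A3 | $\frac\lambda2L_3+\theta L_1$ | $(\frac13,1)$ |
| A4 | $(1-2\delta)\langle V\rangle+\frac\delta2\langle123,124,134,23,24,34,1\rangle$ | $(0,\frac12]$ |
| A5 | $\frac\lambda2\langle123,124,134,23,24,34\rangle+\theta\langle1\rangle+\sigma\langle2,3,4\rangle$ | $(\frac12,1)$ |
| A6 | $\frac\lambda2\langle123,124,134\rangle+(1-2\delta)\langle234\rangle+\theta\langle23,24,34,1\rangle$ | $(\frac13,\frac12)$ |
| A7 | $(1-\frac32\delta)\langle V\rangle+\frac\delta2\langle123,14,24,34,1,2,3\rangle$ | $(0,\frac23]$ |
| A8 | $\lambda\langle123,14,24,34\rangle+\sigma\langle1,2,3\rangle+(3\delta-2)\langle4\rangle$ | $(\frac23,1)$ |
| A9 | $\frac13\langle123\rangle+(\frac23-\delta)\langle124,134,234\rangle+(\delta-\frac13)\langle14,24,34,1,2,3\rangle$ | $(\frac13,\frac23)$ |
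| A10 | $(1-\frac32\delta)\langle V\rangle+\frac\delta2L_2$ | $(0,\frac23]$ |
| A11 | $\lambda L_2+(3\delta-2)L_1$ | $(\frac23,1)$ |
| A12 | $(\frac23-\delta)L_3+(\delta-\frac13)L_2$ | $(\frac13,\frac23)$ |
| A13 | $\frac\delta2\langle123,24,34,1\rangle+(1-\frac32\delta)\langle124,134,23\rangle+\sigma\langle14,2,3\rangle$ | $(\frac12,\frac23)$ |
| A14 | $(1-\frac53\delta)\langle V\rangle+\frac\delta3\langle123,124,13,14,23,24,1,2\rangle+\frac{2\delta}3\langle34\rangle$ | $(0,\frac35]$ |
| A15 | $\frac\lambda2\langle123,124,23,24,1\rangle+\frac{3-5\delta}2\langle134\rangle+\theta\langle34\rangle+\sigma\langle13,14,2\rangle$ | $(\frac12,\frac35)$ |
| A16 | $\sigma\langle123,14,24,1,2\rangle+(2-3\delta)\langle124,13,23\rangle+\lambda\langle34\rangle+(5\delta-3)\langle3\rangle$ | $(\frac35,\frac23)$ |
| A17 | $(1-\frac32\delta)\langle123,124,134,1\rangle+\frac\delta2\langle23,24,34\rangle+\sigma\langle12,13,14\rangle$ | $(\frac12,\frac23)$ |
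| A18 | $(2-3\delta)\langle123,124,1,2\rangle+\sigma\langle13,14,23,24\rangle+\lambda\langle34\rangle+(5\delta-3)\langle12\rangle$ | $(\frac35,\frac23)$ |

**Table II.** The other tight graphs. The non-edges are $12$ in lines B; $12,13$ in lines C; $12,13,23$ in lines D; $12,34$ in lines E; and $13,14,24$ in line F.

| | Weights | Range of $\delta$ | Conditions |
|---|---|---|---|
| B1 | as in A3 | $(\frac13,1)$ | $1\sim2$; at most one tie |
| B2 | as in A7 | $(0,\frac23]$ | $1\sim2$; at most one tie |
| B3 | as in A8 | $(\frac23,1)$ | $1\sim2$ |
| B4 | $\frac\lambda2\langle124,134,234,13,23\rangle+\theta\langle1,2,4\rangle+\sigma\langle3\rangle$ | $(\frac12,1)$ | $1\sim2$; no tie |
| B5 | $\lambda\langle134,23,24\rangle+\delta\langle1\rangle+\sigma\langle2,3,4\rangle$ | $(\frac23,1)$ | $1\sim2$ |
| B6 | $\lambda\langle13,14,23,24,34\rangle+\sigma\langle1,2\rangle+(3\delta-2)\langle3,4\rangle$ | $(\frac23,1)$ | $1\sim2$ |
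| B7 | $\frac\delta2\langle123,14,24,1,2,3\rangle+(1-\frac32\delta)\langle134,234\rangle+\sigma\langle34\rangle$ | $(\frac12,\frac23)$ | $1\sim2$; no tie |
| B8 | $\sigma\langle123,14,34,2,3\rangle+(2-3\delta)\langle134,23\rangle+\lambda\langle24,1\rangle$ | $(\frac35,\frac23)$ | $1\sim2$; no tie |
| B9 | $(2-3\delta)\langle123,124\rangle+\sigma\langle13,14,23,24,1,2\rangle+\lambda\langle34\rangle$ | $(\frac12,\frac23)$ | $1\sim2$ if $\delta\ge\frac35$ |
| B10 | $\delta\langle123,124\rangle+(1-2\delta)\langle134,234\rangle+(3\delta-1)\langle34\rangle$ | $(\frac13,\frac12)$ | none |
| B11 | $\lambda\langle123,124,34\rangle+\sigma L_1$ | $(\frac12,1)$ | $1\not\sim2$ |
| B12 | $\lambda\langle123,34\rangle+(2-3\delta)\langle124\rangle+\sigma\langle14,24,1,2,3\rangle$ | $(\frac12,\frac23)$ | none |
| C1 | as in B5 | $(\frac12,1)$ | $1\sim2\sim23$ |
| C2 | $(2-3\delta)\langle134\rangle+\lambda\langle23,24\rangle+\sigma\langle14,34,2,3\rangle+\delta\langle1\rangle$ | $(\frac12,\frac23)$ | $1\sim2\sim23$ |
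| D1 | $(1-\frac32\delta)\langle V\rangle+\frac\delta2\langle14,24,34\rangle+\delta\langle1,2,3\rangle$ | $(0,\frac23]$ | $1\sim2\sim3$; no tie |
| D2 | $\lambda\langle14,24,34\rangle+(3\delta-2)\langle4\rangle+\delta\langle1,2,3\rangle$ | $(\frac23,1)$ | as in D1 |
| D3 | $(2-3\delta)\langle124\rangle+\sigma\langle14,24\rangle+\lambda\langle34\rangle+\delta\langle1,2,3\rangle$ | $(\frac12,\frac23)$ | as in D1 |
| D4 | $\frac\lambda2\langle124,134,234\rangle+\theta\langle4\rangle+\delta\langle1,2,3\rangle$ | $(\frac13,1)$ | as in D1 |
| E1 | $\lambda\langle134,234\rangle+\delta\langle1,2\rangle+\sigma\langle3,4\rangle$ | $(\frac12,1)$ | $1\sim2$; $3\not\sim4$ |
| E2 | as in B5 | $(\frac23,1)$ | $1\sim2$; $3\sim4$ |
| E3 | $\lambda\langle13,14,23,24\rangle+\sigma L_1$ | $(\frac23,1)$ | $1\sim2$; $3\sim4$ |
| F | $\lambda\langle12,23,34\rangle+\delta\langle1,4\rangle+\sigma\langle2,3\rangle$ | $(\frac12,1)$ | $1\sim3\sim34$; $4\sim2\sim12$ |

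The proof treats the six connected graphs on four vertices in turn. It is given in the appendices.

**Example 1.** With $s=\delta/2$, one assembly of B2 is
$$\begin{bmatrix}1-3s&s&s&0&0&s&0\\1-3s&s&0&s&0&s&0\\1-3s&s&0&0&s&0&s\\1-3s&0&s&s&s&0&0\end{bmatrix}.$$
Merging columns 2 and 7 creates one tie, and the result is still extreme. Merging columns 1 and 5 as well creates a second tie, and the result is not extreme.

**Remark 1.** For $\delta\le1/3$, only A1, A2, A4, A7, A10, A14, B2 and D1 occur.

## IV. Extreme Configurations Without a Tight Point

**Lemma 4.** *Let $\delta\le1/2$ and $s=\delta/3$. The following configuration is extreme and has no tight point:*
$$\begin{bmatrix}
1-5s&s&s&s&s&0&0&s&0\\
1-5s&s&s&0&0&s&s&s&0\\
1-5s&s&0&s&0&s&0&0&2s\\
1-5s&0&s&0&s&0&s&0&2s\\
1-5s&s&s&0&0&0&0&0&3s
\end{bmatrix}.$$

*Proof:* The pairs $12$, $35$ and $45$ have overlap $1-2s$. All other pairs have overlap $1-3s=\lambda$. So the matrix lies in $\mathcal P_\delta$, and every row belongs to a slack pair.

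The blocks are $V,1235,1245,13,14,23,24,1,2,34,5$, and none is a tie. Suppose $\sum\eta_Sv(S)=0$, and put $\alpha=\eta_{1235}$ and $\beta=\eta_{1245}$. Edge $15$ gives $\eta_V=-\alpha-\beta$. Edges $13,23,14,24,34$ then give
$$\eta_{13}=\eta_{23}=\beta,\qquad \eta_{14}=\eta_{24}=\alpha,\qquad \eta_{34}=\alpha+\beta .$$
Vertices $3$ and $4$ give $\alpha+2\beta=0$ and $2\alpha+\beta=0$, so $\alpha=\beta=0$. Vertices $1,2,5$ force the last three coefficients to vanish. Theorem 2 now applies. $\square$

**Theorem 5.** *Conjecture 1 holds for all extreme configurations with exactly $k$ points if and only if $k\le3$, or $k=4$ and $\delta\le1/2$.*

*Proof:* The positive statements follow from Theorems 3 and 4. Only the graphs of lines E and F lack a vertex adjacent to all others, and these lines need $\delta>1/2$.

Let $\delta>1/2$ and $k\ge4$. On outputs $0,\dots,k$, take
$$T_1=\delta e_0+\lambda e_1,\qquad T_2=\delta e_0+\lambda e_2,\qquad T_j=\lambda e_1+\lambda e_2+\sigma e_j\quad(3\le j\le k).$$
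For $j\ge3$, the pairs $1j$ and $2j$ are tight. All other pairs are slack, so there is no tight point. Each triple of rows $1,2,j$ is extreme by item 3 of Theorem 3. Hence every perturbation vanishes.

Let $\delta\le1/2$ and $k\ge5$. Append $k-5$ copies of the first row to the matrix of Lemma 4. In each copy, move the entry in column 8 to a new column of its own. The new rows are tight with rows 2–5, and slack with row 1 and with each other.

A perturbation vanishes on the first five rows by Lemma 4. By (P2) and (P3), it then vanishes on each new row outside its new column. By (P1), it vanishes there too. $\square$

The next construction starts from the subsets used in Hadamard response [10]. We count configurations up to row and column permutations, ignoring zero columns.

**Theorem 6.** *For every $\delta\in(0,1)$, there are $2^{\Theta(k^3)}$ extreme configurations with $k$ points and no tight point. The same estimate holds for the number of all extreme configurations with $k$ points.*

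*Proof:* By Theorem 2, an extreme configuration is determined by a graph, at most $d=k(k+1)/2$ blocks, and a partition of these blocks. This leaves at most $2^{k^2}2^{kd}d^d=2^{O(k^3)}$ possibilities.

For the lower bound, let $k$ be large and choose $q=2^n$ with $k/8<q\le k/4$. View $\Gamma=\mathbb F_2^n\times\mathbb F_2^n$ as a $q\times q$ grid. Let $X$ consist of the $2q-2$ nonzero points on its two axes.

For $B\subset\Gamma$ of size $q^2/2$, define a row $R_B$ by spreading mass $2\min(\delta,\lambda)$ uniformly over $B$. The remaining mass goes to an extra output. This output is shared by all rows if $\delta\le1/2$, and is private to the row otherwise. For $B\ne B'$, the overlap of $R_B$ and $R_{B'}$ minus $\lambda$ is a positive multiple of $|B\cap B'|-q^2/4$.

*Base rows.* Put $H_x=\{y:x\cdot y=1\}$. The rows $R_{H_x}$ with $x\in X$ are pairwise tight, and each nonzero column is a single block. Consider a relation among the vectors of these blocks. Let $\eta_y$ be the coefficient of output $y\ne0$. Let $u$ be that of the shared output, with $u=0$ if there is no such block. Put $\phi(x)=\sum_{y\in H_x}\eta_y$. The edge coordinates give
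$$2u+\phi(x)+\phi(x')-\phi(x+x')=0\qquad(x\ne x'\text{ in }X).$$

Take $x'$ on the same axis as $x$, and add the equations for $(x,x')$ and $(x,x+x')$. This gives $\phi(x)=-2u$. If the shared block is present, the vertex coordinate gives $\phi(x)=-u$. So in all cases $u=0$ and $\phi$ vanishes on $X$, hence on $X+X=\Gamma$.

The Fourier transform of $\eta$ is therefore constant, so $\eta_y=0$ for all $y\ne0$. The vertex coordinates then eliminate the private outputs. Thus the base rows form an extreme configuration.

*Added rows.* Let $g$ be the first unit vector of $\mathbb F_2^n$. Tile the grid by the cosets of $\{0,g\}\times\{0,g\}$. The set $D=\{(y,y'):y_1=y'_1\}$ contains $0$ and consists of one diagonal from every tile. Freeze three quarters of the tiles, including all that meet an axis.

Let $\mathcal B$ consist of the $2^{q^2/16}$ sets that take one diagonal from each tile and agree with $D$ on the frozen tiles. Each $B\in\mathcal B$ contains half of every grid row and column. So $|B\cap H_x|=q^2/4$ for all $x\in X$.

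Put $t=k-2q+2\ge k/2$. Fix a sequence $a_1,\dots,a_t$ in $X\setminus D$ that visits all $q$ of its points. These points span $\Gamma$. Choose distinct $B_1,\dots,B_t\in\mathcal B$. The $j$-th added row is $R_{B_j}$, with the mass on output $0$ and on its private output, if any, moved to $a_j\notin B_j$.

This row is tight with base row $x$ if $x\cdot a_j=0$, and slack with it otherwise. Two added rows are slack, because their sets share at least $3q^2/8-1>q^2/4$ nonzero points. We obtain $k$ distinct rows that form a matrix in $\mathcal P_\delta$ with no tight point.

A perturbation vanishes on the base rows. The $x\in X$ with $x\cdot a_j=0$ span $a_j^\perp$, so each $y\in B_j\setminus\{0\}$ lies in $H_x$ for one of them. By (P2) and (P3), the perturbation vanishes on the $j$-th added row outside $a_j$. By (P1), it vanishes at $a_j$ too. So the matrix is extreme.

There are at least $(2^{q^2/16}-k)^{t}=2^{\Omega(k^3)}$ such matrices. Each equivalence class contains at most $k!\,(q^2+k)!=2^{O(k^2\log k)}$ of them. $\square$

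## Appendix A: Proof of Theorem 4

By Lemma 2, every assembly of $w\in Q(G)$ is stochastic and has overlap $\lambda$ on the edges of $G$. Call it *admissible* if $\lambda<o_{ij}<1$ for every non-edge. This says exactly that it lies in $\mathcal P_\delta$, has distinct rows, and has tight graph $G$. By uniqueness in Lemma 2, its blocks are then the sets from which it was assembled.

By Theorem 2 and Lemma 3, two tasks remain for each connected graph on four vertices. We must find the admissible assemblies of vertices of $Q(G)$, and decide which of those with ties are extreme. Lemmas 5–10 do this for the six graphs, and together prove the theorem. $\square$

We will often use that a point of $Q(G)$ is a vertex exactly when (1) and its vanishing weights determine it.

## Appendix B: The Complete Graph

**Lemma 5.** *Up to relabelling, the vertices of $Q(K_4)$ are A1–A18. All their assemblies are extreme.*

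*Proof:* There are no non-edges and no ties, so the second statement follows from Theorem 2.

In (1), the weights of $V$ and of the triples are free and determine the rest. The general solution, with parameters $(h,r)\in\mathbb R\times\mathbb R^4$, is
$$w_V=\lambda-2h,\qquad w_{V\setminus i}=h-r_i,\qquad w_{V\setminus ij}=r_i+r_j,\qquad w_i=\delta-h-\sum_{j\ne i}r_j .\tag{3}$$
Relabel so that $r_1\ge r_2\ge r_3\ge r_4$. Nonnegativity becomes $r_3+r_4\ge0$ together with
$$h\ge r_1,\qquad h+r_1+r_2+r_3\le\delta,\qquad h\le\lambda/2 .\tag{4}$$
The weight $w_{V\setminus i}$ can vanish only if $r_i=r_1$, and $w_i$ only if $r_i=r_4$. A vertex needs at least five vanishing weights. The following cases are exhaustive.

1. *$r=0$.* All pair weights vanish, and $h$ must be an endpoint of $[0,\min(\delta,\lambda/2)]$. This gives A1–A3.

2. *$r=(a,0,0,0)$, $(a,a,a,-a)$ or $(a,a,a,a)$, with $a>0$.* Put $\kappa=1,3,3$ respectively. Two of the inequalities (4) must be equalities, since otherwise $(h,a)$ can move. This also suffices, because the vanishing weights then force the shape of $r$. Hence $(h,a)$ is one of
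$$\Big(\frac\delta{\kappa+1},\frac\delta{\kappa+1}\Big),\qquad\Big(\frac\lambda2,\frac\lambda2\Big),\qquad\Big(\frac\lambda2,\frac\theta\kappa\Big).$$
The three shapes give A4–A6, A7–A9 and A10–A12. Coinciding solutions are listed once.

3. *$r=(b,a,a,-a)$ with $b>a>0$.* Only $w_{12},w_{13},w_{234},w_4,w_V$ can vanish, so all five do. Then $h=b=\lambda/2$ and $a=\sigma/2$. This is A13.

4. *$r=(c,b,a,-a)$ with $c\ge b>a\ge0$.* The only vanishing pair weight is $w_{12}$. So at least four of $w_{234},w_{134},w_4,w_3,w_V$ vanish. Since $w_{134}\ge w_{234}$ and $w_3\ge w_4$, there are three possibilities.
   - The first four vanish. Then $a=0$ and $h=b=c=\delta/3$, giving A14.
   - Only $w_{134}$ is positive. Then $a=0$, $h=c=\lambda/2$ and $b=\sigma$, giving A15.
   - Only $w_3$ is positive. Then $h=b=c=\lambda/2$ and $a=(5\delta-3)/2$, giving A16.

5. *$r_3+r_4>0$ and $r$ is not constant.* No pair weight vanishes, and for each $i$ at most one of $w_i,w_{V\setminus i}$ does. So (4) holds with three equalities, and $r$ takes just two values, $h=\lambda/2$ and some $a<h$.
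   - The shape $(h,a,a,a)$ gives $a=\sigma/2$, which is A17.
   - The shape $(h,h,a,a)$ gives $a=(5\delta-3)/2$, which is A18.
   - For $(h,h,h,a)$, no vanishing weight involves $a$, so there is no vertex.

In each listed solution the vanishing weights determine $(h,r)$. The ranges of $\delta$ are those on which (4) and the inequalities defining the case hold. $\square$

## Appendix C: One Slack Pair

**Lemma 6.** *The extreme configurations whose only slack pair is $12$ are those of lines B1–B12.*

*Proof:* Let $\tilde w$ be the vector (3), and put $\zeta=\tilde w_{12}=r_3+r_4$. The general solution $w$ of (1) is obtained by deleting $\tilde w_{12}$ and adding it to both $\tilde w_1$ and $\tilde w_2$. Thus
$$w_1=\delta-h-r_2,\qquad w_2=\delta-h-r_1,\qquad o_{12}=\lambda-\zeta+\chi(1\sim2)\min(w_1,w_2).$$

*Case $\zeta\ge0$.* The pair $12$ is slack exactly when $1\sim2$ and $\tilde w_1,\tilde w_2>0$. Then $\tilde w\in Q(K_4)$, and $w$ and $\tilde w$ have the same vanishing weights apart from $\tilde w_{12}$. So if $w$ is a vertex then $\tilde w$ is one, and the converse holds when $\zeta>0$. We therefore look in Table I for pairs $ij$ whose two singletons both have positive weight, and relabel $ij$ as $12$.

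Up to symmetry, the choices with $\tilde w_{ij}>0$ are
$$(\mathrm{A5},23),\quad(\mathrm{A8},14),\quad(\mathrm{A11},12),\quad(\mathrm{A13},23),\quad(\mathrm{A16},13),\quad(\mathrm{A18},12).$$
They give B4–B8, and B9 for $\delta>3/5$.

If $\tilde w_{ij}=0$, the support must be independent in $\mathbb R^9$, which excludes supports of size ten. This leaves the pair $12$ in A1, A3, A7, A8, and A14 at $\delta=3/5$. The first has $T_1=T_2$. The others are vertices:

- In A3, the five vanishing edge weights force $r=0$, and $w_V=0$ fixes $h$.
- In A7 and A8, the three vanishing triples and $w_{13}=0$ force $r=(h,h,h,-h)$. Then $w_4=0$ or $w_V=0$ fixes $h$.
- In A14 at $\delta=3/5$, the equations $w_{234}=w_{134}=w_3=w_4=w_V=0$ determine $(h,r)$.

These give B1–B3, and B9 at $\delta=3/5$.

*Case $\zeta<0$.* Now $12$ is slack in every assembly. Assume $r_1\ge r_2$ and $r_3\ge r_4$. From $w_{13}=r_2+r_4\ge0>r_3+r_4$ we get $r_2>r_3$ and $r_2>0$. Hence $w_{123},w_{124},w_{34}>0$. Use the nonnegative affine coordinates
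$$(x_1,\dots,x_5)=(w_{234},\,w_4,\,w_{13},\,r_3-r_4,\,r_1-r_2).$$
The remaining weights are
$$w_{134}=x_1+x_5,\qquad w_{14}=x_3+x_4,\qquad w_{23}=x_3+x_5,\qquad w_{24}=x_3+x_4+x_5,$$
$$w_3=x_2+x_4,\qquad w_2=x_2+x_3+x_4,\qquad w_1=w_2+x_5,\qquad w_V=1-2\delta-x_1+x_2+x_3+x_4 .$$

The only vanishing weight that can constrain a positive $x_i$ is $w_V$. So at a vertex either $x=0$, or $w_V=0$ and the only positive coordinate is one of $x_1,\dots,x_4$. If $x=0$ then $T_1=T_2$. Otherwise $h=\lambda/2$, and we obtain:

- $x_1=1-2\delta$ and $r=(\theta,\theta,-\theta,-\theta)$, giving B10;
- $x_2=\sigma$ and $r=(h,h,-h,-h)$, giving B11;
- $x_3=\sigma$ and $r=(h,h,\sigma-h,\sigma-h)$, giving B9 for $\delta<3/5$;
- $x_4=\sigma$ and $r=(h,h,\sigma-h,-h)$, giving B12.

The ranges come from $x_i>0$ and $\zeta<0$. In each case the vanishing weights force the other four coordinates to be zero, so these are vertices.

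In every line except B11, some non-singleton block contains exactly one of $1,2$, so $T_1\ne T_2$. In B11 the two rows differ exactly when $1\not\sim2$.

*Ties.* The only disconnected set is $12$. So a tie is a block $A12$ lying directly above a block $A\in\{3,4,34\}$ in its stack, and its pieces are $A1$ and $A2$. Let $\mathcal T$ be the set of those $A$ for which this occurs, and put
$$\mathcal Z=\{A\subseteq\{3,4\}: w_{A1}=w_{A2}=0\}.$$
We claim that, when $\mathcal T\ne\emptyset$, the assembly is extreme if and only if $\mathcal T\subsetneq\mathcal Z$.

If $\mathcal T\not\subseteq\mathcal Z$, some piece occurs twice. So assume $\mathcal T\subseteq\mathcal Z$. For any solution of (1) or of its homogeneous version, the four differences $w_{A1}-w_{A2}$ equal $\pm(r_1-r_2)$. In particular, if one vanishes then all do.

If $\mathcal T=\mathcal Z$, it follows that all eight sets $A1,A2$ are pieces. They satisfy the relation
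$$\sum_{A\subseteq\{3,4\}}(-1)^{|A|}\big(v(A1)-v(A2)\big)=0 .$$

If $\mathcal T\subsetneq\mathcal Z$, then for some $A$ neither $A1$ nor $A2$ is a piece. So any relation $\eta$ among the pieces has $\eta_{A1}=\eta_{A2}$ for all $A$. For $A\in\mathcal T$, substitute $v(A1)+v(A2)=v(A)+v(A12)$. This gives a relation among the blocks in which $A12$ has coefficient $\eta_{A1}$. The blocks are independent, so $\eta=0$. This proves the claim.

Ties can occur only in the following lines, and the claim gives the conditions of Table II.

| Line | B1 | B2 | B3, B12 | B4 | B7 | B8 | B11 |
|---|---|---|---|---|---|---|---|
| Possible members of $\mathcal T$ | $3,4$ | $3,34$ | $3$ | $4$ | $3$ | $3$ | $3,4$ |
| Members of $\mathcal Z$ | $3,4$ | $3,34$ | $3,34$ | $4$ | $3$ | none | $3,4,34$ |

$\square$

## Appendix D: Exactly One Tight Point

**Lemma 7.** *The extreme configurations with tight pairs $14,23,24,34$ are those of lines C1 and C2.*

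*Proof:* Put $a=w_{23}$. Equations (1) give $w_1=\delta$ and $w_2=w_3=\delta-a$. For $S=4,24,34,234$ they give, respectively,
$$w_S+w_{S1}=\delta-a,\quad a,\quad a,\quad \lambda-a .$$
The last remaining equation is
$$w_4+w_{24}+w_{34}+w_{234}=\delta.\tag{5}$$
Call $S$ *split* if both $w_S$ and $w_{S1}$ are positive. A vertex has at most one split set, because $v(S1)-v(S)$ does not depend on $S$.

For $j=2,3$, let $f_j\le\delta$ be the total weight of those of the blocks $j,23$ that share a column with block $1$. By (2),
$$o_{1j}=\lambda-w_{j4}-w_{234}+f_j .$$
Blocks $2$ and $3$ are incompatible, so we may assume $1\not\sim3$. Slackness of $13$ then requires $1\sim23$ and $w_{34}+w_{234}<a$. In particular, $a>0$ and $w_{134}>0$.

1. *$a<\min(\delta,\lambda)$.* If some set were split, $a$ could be varied. So none is split, $w_{34}=0$, and (5) must determine $a$. If $w_{234}=0$, then (5) can only be $(\delta-a)+a=\delta$, which does not determine $a$. So $w_{234}=\lambda-a$, and the left side of (5) is $\lambda-a$, $1-2a$, $\lambda$ or $1-a$. The first two give $w_{234}=\delta$ and $w_{234}=a$, contradicting $w_{234}<a$. The third does not determine $a$, and the fourth gives $a=\lambda$. So this case is empty.

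2. *$a=\delta$.* Then $w_4=0$. Slackness and (5) give $0<w_{24},w_{34}<a$. Two sets are split, which is impossible.

3. *$a=\lambda<\delta$.* Then $w_{14}+w_{124}+w_{134}=\lambda$. If $34$ is not split, then $w_{134}=\lambda$, which is C1. If it is split, then $w_{124}=0$ and $w_{14}=\sigma$, which is C2.

In both lines $w_{24}=\lambda$, so $12$ is slack exactly when $1\sim2$ holds as well. Then $o_{12}=\delta$, and $o_{13}$ equals $2\lambda$ in C1 and $3-4\delta$ in C2. These values are admissible.

The four edge coordinates and the coordinate of vertex $4$ show that both supports are independent. The only possible tie is $134$ above $4$ in C1. Its presence makes the pieces the four singletons and the four edges, which are independent. $\square$

The next case concerns three Bernoulli variables with equal means, whose extreme joint laws are studied in [11]. We derive the ones we need.

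**Lemma 8.** *The extreme configurations with tight pairs $14,24,34$ are those of lines D1–D4.*

*Proof:* Equations (1) say that $w_1=w_2=w_3=\delta$, and that $p_A=w_{A4}$ is the law of a random set $A\subseteq\{1,2,3\}$ containing each element with probability $\lambda$. Vertices correspond to laws with affinely independent support in $\{0,1\}^3$.

By (2), $o_{ij}=\Pr[i,j\in A]+\delta\chi(i\sim j)$ for $i,j\le3$. So slackness forces $1\sim2\sim3$, and then $o_{ij}=\lambda+\Pr[i,j\notin A]$. Equality of the means gives
$$p_1-p_{23}=p_2-p_{13}=p_3-p_{12}=:\gamma .$$

1. *$\gamma=0$.* Apart from $\emptyset$ and $123$, the support consists of complementary pairs. Affine independence allows at most one pair. Then two elements always occur together, and their rows coincide.

2. *$\gamma>0$.* The support consists of $1,2,3$ and at most one more set. Adding $123$ or nothing gives D1. Adding $\emptyset$ gives D2. Adding a pair gives D3.

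3. *$\gamma<0$.* The support consists of $12,13,23$ and at most one more set. Every pair must be avoided with positive probability, so that set is $\emptyset$. This is D4.

All four supports are affinely independent, and $0<\Pr[i,j\notin A]<\delta$ in the stated ranges. With seven blocks, a tie would give at least eight pieces in $\mathbb R^7$. The only smaller support is D1 at $\delta=2/3$, where all blocks have at most two elements and no tie can occur. $\square$

## Appendix E: No Tight Point

**Lemma 9.** *The extreme configurations with tight pairs $13,14,23,24$ are those of lines E1–E3.*

*Proof:* Orient the cycle. A proper connected set is an arc, specified by the edge entering it and a different edge leaving it. By (1), the arcs entered through a given edge have total weight $\delta$, and so do the arcs left through it. The arc weights thus form $\delta$ times a doubly stochastic matrix with zero diagonal. Such weights cover all vertices equally, and $w_V\ge0$ makes up the remainder.

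By Birkhoff's theorem, the extreme doubly stochastic matrices with zero diagonal are the nine derangements. Two of them are $L_1$ and $L_3$, which cover each vertex once and three times. The other seven cover each vertex twice. They are the two, four and one symmetric images of
$$Y_1=\langle134,234,1,2\rangle,\qquad Y_2=\langle134,23,24,1\rangle,\qquad Y_3=\langle13,14,23,24\rangle .$$
The only further inequality is $w_V\ge0$. So a vertex of $Q(G)$ uses either one derangement, or two with different covering numbers and $w_V=0$.

By (2), $1-o_{12}$ is at least the weight of the non-singleton blocks containing $2$ but not $1$. Each of $L_3,Y_1,Y_2,Y_3$ has such a block. So if $L_1$ is not used, then after relabelling $o_{12}\le\lambda$.

If $L_1$ is used alone, then $o_{12}\in\{\lambda,1\}$. The support of $L_1+L_3$ is dependent, because it contains both images of $Y_1$.

What remains is $w=\sigma L_1+\lambda Y_i$ with $\delta>1/2$. For $i=1,2,3$, the pair $(o_{12},o_{34})$ equals, respectively,
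$$\big(\delta\chi(1\sim2),\ 2\lambda+\sigma\chi(3\sim4)\big),\qquad\big(\sigma\chi(1\sim2),\ \lambda+\sigma\chi(3\sim4)\big),\qquad\big(\sigma\chi(1\sim2),\ \sigma\chi(3\sim4)\big).$$
Admissibility gives exactly E1–E3.

Each edge lies in exactly one block, so the supports are independent. A tie would need $1\sim134$ or $2\sim234$, and both are excluded by $1\sim2$. $\square$

**Lemma 10.** *The only extreme configuration with tight pairs $12,23,34$ is that of line F.*

*Proof:* Equations (1) give
$$w_1=w_4=w_2+w_{12}=w_3+w_{34}=\delta,\qquad w_{12}=w_{23}+w_{234},\qquad w_{34}=w_{23}+w_{123},$$
and $w_V+w_{12}+w_{34}=\lambda+w_{23}$.

By (2), $o_{13}=\lambda-w_{12}+f$, where $f\le\delta$ is the weight of those of $3,34$ that share a column with $1$. Slackness gives $f>0$ and $w_2>0$. Symmetrically, $w_3>0$, and block $4$ shares a column with $2$ or $12$. Each of $3,34$ is incompatible with each of $2,12$, so $1\not\sim4$. Therefore
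$$o_{14}=w_V+w_{34}\chi(1\sim34)+w_{12}\chi(4\sim12)\le\lambda+w_{23}.$$

Slackness of $14$ gives $w_{23}>0$, and hence $w_{12},w_{34}>0$. The four singletons and three edges give a basis of $\mathbb R^7$, so a vertex has no other block. This yields the weights of line F, with $\delta>1/2$.

Now $o_{14}>\lambda$ requires both $1\sim34$ and $4\sim12$. Then $o_{13},o_{24}>\lambda$ require $1\sim3$ and $4\sim2$. The resulting overlaps are $2\lambda,\delta,\delta$, which are admissible, and there is no tie. $\square$
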